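# THE PROXIMAL POINT ALGORITHM WITHOUT SUMMABLE TOLERANCES: SHARP CONDITIONS AND EXACT RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The proximal point algorithm for a solvable maximal monotone inclusion $0\in Tz$ in Hilbert space is usually analyzed with errors bounded by $\varepsilon_k\min\{1,|z^{k+1}-z^k|^r\}$, where $\sum\varepsilon_k<\infty$. For a constant proximal parameter and nonincreasing tolerances $\varepsilon_k<1/2$, we replace summability by necessary and sufficient conditions.

Suppose $T^{-1}$ grows at most like a power $s\in[0,1]$, where $s=0$ means no assumption. If $r+s<2$, all bounded runs converge weakly for all such $T$ exactly when $\sum\varepsilon_k^{(2-s)/(2-s-r)}<\infty$. If $r+s>2$, a constant tolerance gives local convergence. For convex minimization, all runs converge weakly when $r>1$, and for $r=1$ they do so exactly when $\sum\varepsilon_k^2/k<\infty$.

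For convex minimization with the residual form of the criterion and $r=1$, we find the worst-case error after $N$ steps up to absolute constants. A constant tolerance $\sigma$ gives the order $N^{-\sqrt{1-\sigma^2}}$. The same exponent is exact for the gradient method on $L$-smooth convex functions with relative noise $\sigma\in(0,1)$ and any constant step below $2/((1+\sigma)L)$. The lower bounds allow arbitrary, in general infinite, dimension.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $T:H\to2^H$ is maximal monotone, and $\bar Z=T^{-1}0$ is nonempty. The distance from $z$ to $\bar Z$ is written $|z-\bar Z|$. Fix $c>0$, and put $P=(I+cT)^{-1}$ and $Q=I-P$. Both mappings are nonexpansive, and (Rockafellar 1976a, Prop. 1)

$$c^{-1}Qz\in TPz,\qquad |Pz-\bar Z|^2+|Qz|^2\le|z-\bar Z|^2. \tag{1.1}$$

The proximal point algorithm (PPA) takes for $z^{k+1}$ an approximation of $Pz^k$. We write

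$$e^k=z^{k+1}-Pz^k,\qquad \Delta_k=|z^{k+1}-z^k|,\qquad q_k=|Qz^k|,\qquad d_k=|z^k-\bar Z|.$$

Extending the rules of Rockafellar (1976a), Luque (1984) controlled the error by one of the criteria

$$|e^k|\le\varepsilon_k\min\{1,\Delta_k^r\}, \tag{$A_r$}$$

$$\operatorname{dist}(0,\;cTz^{k+1}+z^{k+1}-z^k)\le\varepsilon_k\min\{1,\Delta_k^r\}, \tag{$A_r'$}$$

with $r\ge0$ and $0^0=1$. The left side of $(A_r')$ will be called the *residual*. It is at least $|e^k|$, so $(A_r')$ implies $(A_r)$. A sequence obeying the criterion is a *run*. Luque related the speed of convergence to the growth condition

$$\exists a,\delta>0:\quad w\in Tz,\ |w|<\delta\ \Longrightarrow\ |z-\bar Z|\le a|w|^s. \tag{$G_s$}$$

We take $0<s\le1$, and let $(G_0)$ stand for the absence of any growth condition.

Both authors require $\sum\varepsilon_k<\infty$, whatever the values of $r$ and $s$. In Luque's paper the exponent $r$ serves to preserve the order of superlinear convergence. We ask how much of the summability is really needed, and what happens to the rate when it fails.

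Several partial answers are known. Han and He (2001) showed that $\sum\varepsilon_k^2<\infty$ suffices when $r=1$. Solodov and Svaiter (1999) showed that a constant tolerance can make the PPA diverge, and restored convergence by adding a projection step. For minimization, Humes and Silva (2005) studied the uncorrected method as a descent method. Attouch, Bolte and Svaiter (2013) proved convergence with constant relative errors under a Kurdyka–Łojasiewicz inequality in finite dimension.

For the unmodified algorithm and nonincreasing $\varepsilon_k<1/2$, Theorems 2.1, 2.2 and 4.1 give the following table. Each condition is necessary and sufficient for weak convergence throughout the class indicated.

| Class | Range | Condition |
|---|---|---|
| $T$ satisfies $(G_s)$, bounded runs | $r+s<2$ | $\sum\varepsilon_k^{(2-s)/(2-s-r)}<\infty$ |
| $T$ satisfies $(G_s)$, bounded runs | $r+s\ge2$ | $\varepsilon_k\to0$ |
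| $T=\partial f$, all runs | $r\le1$ | $\sum_{k\ge1}\varepsilon_k^{2/(2-r)}k^{-r/(2-r)}<\infty$ |
| $T=\partial f$, all runs | $r>1$ | none |

Thus with $r=1$ the tolerance $1/\log k$ is enough for convex minimization, while $1/\sqrt k$ is not enough for monotone operators. The bound $1/2$ cannot be raised under $(A_r)$: for the normal cone to $\{0\}\subset\mathbb R$, the sequence $(-1)^k/2$ is a run with $\varepsilon_k\equiv1/2$.

When $r+s>2$, a constant tolerance gives local convergence. When $r=s=1$, Theorem 3.1 gives the exact range of admissible constant tolerances and the tight linear rate.

Section 5 treats $T=\partial f$ with $r=1$. Under $(A_1')$, for every nonincreasing sequence $\varepsilon_k\le1/2$, the worst value of $f(z^N)-\min f$ lies between two absolute multiples of

$$\frac{d_0^2}{cN}\prod_{k=1}^{N-1}\Big(1+\frac{1-\sqrt{1-\varepsilon_k^2}}{k}\Big).$$

A constant tolerance $\sigma\in(0,1)$ turns the rate $1/k$ of Güler (1991) into $k^{-\sqrt{1-\sigma^2}}$. The iterates may then go to infinity even though the minimizer is unique. The same holds for the gradient method with the relative noise of Polyak (1987). To our knowledge, neither this exponent nor the conditions in the table have been identified before, apart from the classical case $r=0$ and the sufficient condition of Han and He.

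The proximal parameter is constant throughout. Our necessity statements concern whole classes of operators and mostly use examples in $\ell^2$. A particular operator may tolerate larger errors.

We close the introduction with the tools used later. The letter $C$ denotes constants that may change from line to line. For $t,A\ge0$, $B>0$ and $0\le r<m$, distinguishing whether or not $At^r\le Bt^m$ gives

$$At^r\le Bt^m+A^{m/(m-r)}B^{-r/(m-r)}. \tag{1.2}$$

The converse of Hölder's inequality (Hardy, Littlewood and Pólya 1952, Th. 161) gives, for $0\le r<2$ and $a_j\ge0$,

$$\sum a_j^{2/(2-r)}=\infty\ \Longrightarrow\ \sum a_j\xi_j^r=\infty\ \text{ for some positive sequence }\xi\in\ell^2. \tag{1.3}$$

By scaling, $|\xi|$ can be made as small as desired.

**Proposition 1.1.** (a) If $\sum|e^k|<\infty$, then $z^k$ converges weakly to a point of $\bar Z$. The convergence is strong if $(G_s)$ holds with $s>0$.

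(b) Let $(A_r)$ hold with $\varepsilon_k\le1/2$. Put $\eta_k=(2^r\varepsilon_k)^{1/(1-r)}$ if $r<1$, and $\eta_k=0$ if $r\ge1$. Then

$$|e^k|\le2^r\varepsilon_kq_k^r+\eta_k. \tag{1.4}$$

If $r\ge1$, also $|e^k|\le\varepsilon_kq_k/(1-\varepsilon_k)$.

*Proof.* (a) Weak convergence is Theorem 1 of Rockafellar (1976a). Under $(G_s)$ with $s>0$, $d_k\to0$ by Proposition 1.2 of Luque (1984). Comparison with the projection of $z^k$ onto $\bar Z$ gives $|z^l-z^k|\le2d_k+\sum_{j\ge k}|e^j|$ for $l>k$. So the sequence is Cauchy.

(b) We have $\Delta_k\le q_k+|e^k|$. If $r\ge1$, then $|e^k|\le\varepsilon_k\Delta_k$, which gives the last assertion and hence $|e^k|\le q_k$. Whenever $|e^k|\le q_k$, we get $|e^k|\le\varepsilon_k(2q_k)^r$. If $r<1$ and $|e^k|>q_k$, then $|e^k|\le\varepsilon_k(2|e^k|)^r$, that is, $|e^k|\le\eta_k$. ∎

## 2. Global Convergence

This section establishes the first two rows of the table. When $r+s<2$ we put

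$$p=\frac{2-s}{2-s-r}.$$

**Theorem 2.1.** Let $(G_s)$ hold with $0\le s\le1$, and let $\{z^k\}$ satisfy $(A_r)$ with $\varepsilon_k\le1/2$. In each of the following cases $\sum|e^k|<\infty$, so that $z^k$ converges weakly to a solution, and strongly if $s>0$.

(a) $r+s<2$, $\sum\varepsilon_k^p<\infty$, and $\{d_k\}$ is bounded. Boundedness is automatic if $s=0$ and $r\le1$. It is also automatic if $\sum\varepsilon_k^p$ is small enough, in terms of $T$, $c$, $r$ and a bound on $d_0$.

(b) $r+s\ge2$, $\varepsilon_k\to0$, and $\{d_k\}$ is bounded.

(c) $r+s>2$, and $d_0$ is small enough in terms of $T$, $c$ and $r$.

*Proof.* Fix $M>0$ and suppose $d_k\le M$. We claim that $d_k\le a_Mq_k^s$ for a constant $a_M$. For $s=0$ take $a_M=M$. For $s>0$ and $q_k<c\delta$, (1.1) and $(G_s)$ give $d_k\le q_k+a(q_k/c)^s$. For $q_k\ge c\delta$ we have $d_k\le M(q_k/c\delta)^s$. This proves the claim.

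By (1.1), $|Pz^k-\bar Z|\le d_k-q_k^2/(2d_k)$ when $d_k>0$, and $q_k=0$ when $d_k=0$. With $\gamma=1/(2a_M)$ we conclude that

$$d_{k+1}+|e^k|\le d_k-\gamma q_k^{2-s}+2|e^k|. \tag{2.1}$$

(a) If $r<1$, then $p\le1/(1-r)$, so $\eta_k\le C\varepsilon_k^p$. By (1.4), and (1.2) with $m=2-s$,

$$2|e^k|\le\gamma q_k^{2-s}+C_M\varepsilon_k^p.$$

Hence

$$d_{k+1}+|e^k|\le d_k+C_M\varepsilon_k^p\qquad\text{whenever }d_k\le M. \tag{2.2}$$

Summing gives $\sum|e^k|<\infty$. If $M\ge d_0+1$ and $C_M\sum\varepsilon_k^p\le1$, induction on (2.2) gives $d_k\le M$ for all $k$.

If $s=0$ and $r\le1$, take $M=1+d_k$ at step $k$. Then (1.2) gives $C_M\le CM^{p-1}\le CM$. Thus $1+d_{k+1}\le(1+C\varepsilon_k^p)(1+d_k)$, and $\{d_k\}$ is bounded.

(b), (c) Here $r\ge1$. Since $q_k\le d_k$, (1.4) gives

$$2|e^k|\le2^{r+1}\varepsilon_kd_k^{\,r+s-2}q_k^{2-s}.$$

In case (b) the right side is at most $\gamma q_k^{2-s}$ for large $k$. In case (c), take $M=1$; the same bound holds whenever $d_k$ is below a fixed threshold. Then (2.1) gives $d_{k+1}+|e^k|\le d_k$. In case (c) this keeps $d_k$ below the threshold. Summing completes the proof. ∎

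**Remark.** In cases (b) and (c), with $0<s<1$, the proof gives $d_{k+1}\le d_k-\gamma'd_k^{(2-s)/s}$ for large $k$, with $\gamma'>0$. Hence $d_k=O(k^{-s/(2(1-s))})$, the rate known for exact steps (Borwein, Li and Tam 2017).

**Theorem 2.2.** Let $\varepsilon_k\le1/2$ be nonincreasing. Suppose either that $r+s<2$ and $\sum\varepsilon_k^p=\infty$, or that $r+s\ge2$ and $\varepsilon_k\not\to0$. Then some maximal monotone operator satisfying $(G_s)$ has a bounded run under $(A_r')$ that does not converge weakly. In the first case the run can be kept arbitrarily close to $\bar Z$.

*Proof.* Regard $\mathbb C$ as a real plane. For $0<\omega\le1$, consider the monotone operator $x\mapsto i\omega x$ and the step

$$x^+=\frac{1-i\omega/2}{1+i\omega/2}\,x. \tag{2.3}$$

This step preserves $|x|$, and its length lies between $\omega|x|/2$ and $\omega|x|$. Its residual is

$$|i\omega x^++x^+-x|=\tfrac12\omega|x^+-x|\le\tfrac12\omega^2|x|.$$

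If $\inf\varepsilon_k=\omega>0$, take $cTz=i\omega z$ and $|z^0|=2/\omega$, and use (2.3). The steps have length at least $1$ and the residuals are at most $\omega$. This settles the second case.

In the first case it suffices to find an operator $T_0$ satisfying $(G_s)$, with unique zero $0$, and a small bounded sequence $\{x^k\}$ with the following property. Its residuals are at most

$$b_k=\tfrac12\varepsilon_k\min\{1,|x^{k+1}-x^k|^r\},\qquad\text{and}\qquad\sum b_k=\infty.$$

Indeed, let $T(x,y)=T_0x\times\{0\}$ with $y\in\mathbb R$, and put $y^{k+1}=y^k\pm b_k$. Then $(A_r')$ holds. The signs can be chosen so that $y^k$ stays bounded and crosses $[0,1]$ infinitely often.

*Case $s=0$.* On $\ell^2(\mathbb C)$ let $cT_0x=(i2^{-j}x_j)_{j\ge1}$. Take exact steps from a positive $x^0=\xi$ with $|\xi|\le1$. For $k<4^j$,

$$|x^{k+1}-x^k|\ge2^{-j}(1+4^{-j})^{-(k+1)/2}\xi_j\ge2^{-j-1}\xi_j.$$

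Summing over the blocks $4^{j-1}\le k<4^j$ gives

$$\sum b_k\ge C^{-1}\sum_ja_j\xi_j^r,\qquad a_j=2^{j(2-r)}\varepsilon_{4^j}.$$

By Cauchy condensation, $\sum a_j^p=\sum4^j\varepsilon_{4^j}^p=\infty$. Choose $\xi$ by (1.3).

*Case $s>0$.* Put $\beta_j=2^{-j}$, $\rho_j=\beta_j^s$ and $\omega_j=\beta_j^{1-s}$ for $j\ge0$. Let $K=\{x\in\ell^2(\mathbb C):|x_j|\le\rho_j\ \forall j\}$, with normal cone $N_K$, and let

$$cT_0x=(i\omega_jx_j)_j+N_K(x).$$

This is a bounded skew operator plus a normal cone, so it is maximal monotone.

Normal vectors are radial in each coordinate. Hence $w\in cT_0x$ implies $|w_j|\ge\omega_j|x_j|$. Suppose $\beta_{J+1}<|w|\le\beta_J$. The coordinates $j\le J$ of $x$ have total norm at most $|w|/\omega_J\le|w|^s$. The others have total norm at most $C\rho_{J+1}\le C|w|^s$. Thus $(G_s)$ holds.

Fix a large $j_0$. Start with $x_j^0=\rho_j$ for $j\ge j_0$, and $x_j^0=0$ otherwise. Let $j(k)$ be the least $j\ge j_0$ with $\beta_j^{2-s-r}\le\varepsilon_k/8$. It is nondecreasing in $k$. At step $k$, move the coordinates $j\ge j(k)$ by (2.3), and move the others exactly. The former have never been moved exactly, so they still have modulus $\rho_j$.

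Write $\beta=\beta_{j(k)}$. The step has length at least $\beta/2$, so $b_k\ge\varepsilon_k\beta^r/8$. The residual is at most

$$\tfrac12\Big(\sum_{j\ge j(k)}\beta_j^{2(2-s)}\Big)^{1/2}\le\beta^{2-s}\le\varepsilon_k\beta^r/8\le b_k.$$

Finally, minimality of $j(k)$ gives $\beta\ge C^{-1}\varepsilon_k^{1/(2-s-r)}$, with $C$ depending on $j_0$. Hence $b_k\ge C^{-1}\varepsilon_k^p$, and $\sum b_k=\infty$. ∎

**Remark.** A single rotation is the extremal example in Luque (1984) and in Solodov and Svaiter (1999). Sums of slow rotations were used by Davis and Yin (2016) to exhibit slow exact convergence. In the case $s>0$ above, the errors themselves keep the rotations from decaying.

## 3. Linear Convergence

On the critical line $r+s=2$, the size of a constant tolerance matters. We determine the exact threshold for $r=s=1$. For $0\le\sigma<1$ put $\kappa=\sqrt{1-\sigma^2}$ and

$$\vartheta(t)=\frac{\sqrt{\kappa^4t^2+\sigma^4}+\sigma}{\kappa^2\sqrt{1+t^2}},\qquad\vartheta^*=\max_{0\le t\le a/c}\vartheta(t).$$

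**Theorem 3.1.** Let $(G_1)$ hold with constants $a,\delta$, and suppose

$$\sigma<\frac{c}{2\sqrt{a^2+c^2}}. \tag{3.1}$$

Then $\vartheta^*<1$. Every run under $(A_1)$ with $\varepsilon_k\le\sigma$ and $d_0<c\delta$ satisfies $d_{k+1}\le\vartheta^*d_k$ and converges strongly.

The rate $\vartheta^*$ is attained in $\mathbb R^2$. If (3.1) fails, some operator on $\mathbb R^2$ satisfying $(G_1)$ with the same $a$ has nonconvergent runs with $\varepsilon_k\equiv\sigma$ arbitrarily near its zero.

*Proof.* With $S=\sqrt{1+t^2}$ we have

$$(\kappa^2S-\sigma)^2-(\kappa^4t^2+\sigma^4)=\kappa^2(1-2\sigma S).$$

If $2\sigma S<1$, then also $\kappa^2S>\sigma$. It follows that $\vartheta(t)<1$ exactly when $2\sigma S<1$. So (3.1) is equivalent to $\vartheta^*<1$.

Let $q=Qz^k$. If $q=0$, the criterion forces $z^{k+1}=z^k\in\bar Z$, so assume $q\ne0$. The inequality $|e^k|\le\sigma\Delta_k$ says that $z^{k+1}$ lies in the ball

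$$\text{with center }Pz^k-\sigma^2q/\kappa^2\text{ and radius }\sigma|q|/\kappa^2. \tag{3.2}$$

Let $\bar z$ be the projection of $Pz^k$ onto $\bar Z$, and write $|Pz^k-\bar z|=t|q|$. If $d_k<c\delta$, then $t\le a/c$. Monotonicity gives $\langle q,Pz^k-\bar z\rangle\ge0$. Therefore

$$d_{k+1}\le\Big(\sqrt{t^2+\sigma^4/\kappa^4}+\sigma/\kappa^2\Big)|q|.$$

By (1.1), $d_k\ge\sqrt{1+t^2}\,|q|$. Hence $d_{k+1}\le\vartheta(t)d_k$. The errors are then summable, and Proposition 1.1 applies.

For sharpness, take $cTz=iz/t$ on $\mathbb C$ if $0<t\le a/c$, and the normal cone to $\{0\}$ if $t=0$. Then $Pz\perp Qz$ and $|Pz|=t|Qz|$. The point of the ball (3.2) farthest from $0$ has norm $\vartheta(t)|z^k|$. Near $0$ the steps are shorter than $1$, so $(A_1)$ allows this point.

If $\vartheta(a/c)\ge1$, the ball for $t=a/c$ contains both $Pz^k$ and a point of norm at least $|z^k|$. So we can keep $|z^k|$ constant, and the steps stay bounded away from zero. ∎

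For $\sigma=0$ the rate is Luque's tight bound $a/\sqrt{a^2+c^2}$.

## 4. Convergence for Subdifferentials

From now on $T=\partial f$, where $f$ is closed, proper and convex and attains its minimum. Under $(A_r)$ an iterate may leave the domain of $f$. We therefore measure progress by the Moreau envelope

$$F(z)=\min_x\{cf(x)+\tfrac12|x-z|^2\}-c\min f=c\,(f(Pz)-\min f)+\tfrac12|Qz|^2.$$

It is convex, and its gradient is $Q$.

**Theorem 4.1.** Let $\varepsilon_k<1/2$ be nonincreasing. If $0\le r\le1$ and $p=2/(2-r)$, the following are equivalent. In (ii)–(iv), "every run" means every run under $(A_r)$, for every $H$ and every $f$.

(i) $\sum\varepsilon_k^p(k+1)^{1-p}<\infty$.

(ii) Every run converges weakly to a minimizer.

(iii) Every run is bounded.

(iv) Every run satisfies $F(z^k)=O(1/k)$.

The equivalence also holds with $(A_r')$ in place of $(A_r)$. If $r>1$, then (ii)–(iv) hold without any further condition. Whenever they hold, $F(z^k)=o(1/k)$.

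*Proof.* Fix $\bar z\in\bar Z$, and write $R_k=|z^k-\bar z|$ and $F_k=F(z^k)$. Taking $x=Pz^k$ in the definition of $F(z^{k+1})$ gives

$$F_{k+1}\le F_k-\tfrac12q_k^2+\tfrac12|e^k|^2. \tag{4.1}$$

The subgradient inequality at $Pz^k$ gives $|Pz^k-\bar z|^2\le R_k^2-2F_k$. Hence

$$R_{k+1}^2\le R_k^2-2F_k+2R_k|e^k|+|e^k|^2. \tag{4.2}$$

The classical potential $\Phi_k=R_k^2+2kF_k$ therefore satisfies

$$\Phi_{k+1}\le\Phi_k+2R_k|e^k|+(k+2)|e^k|^2-(k+1)q_k^2. \tag{4.3}$$

*Sufficiency for $r\le1$.* Assume (i). Let $b_k$ denote nonnegative summable sequences, which may change from line to line. We claim that $\sum\eta_k<\infty$ and that, for some $\mu>0$ and all large $k$,

$$(k+2)|e^k|^2-(k+1)q_k^2\le-2\mu(k+1)q_k^2+b_k. \tag{4.4}$$

For $r=1$ this follows from Proposition 1.1(b), because $\sup\varepsilon_k/(1-\varepsilon_k)<1$.

For $r<1$ put $a_k=(k+1)^{1-r}\varepsilon_k$. Then (i) reads $\sum a_k^p/(k+1)<\infty$. Since $\varepsilon_k$ is nonincreasing,

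$$a_k^p\le\sum_{j\le k}\varepsilon_j^p(j+1)^{1-p},$$

so $a_k$ is bounded. As $p\le1/(1-r)$, both $\sum\eta_k$ and $\sum(k+2)\eta_k^2$ converge. By (1.4) and (1.2), $|e^k|\le q_k/2+C\eta_k$. Thus $|e^k|^2\le q_k^2/2+C\eta_k^2$, which gives (4.4).

Next, (1.4) and (1.2) with $m=2$ give

$$(2R_k+1)|e^k|\le\mu(k+1)q_k^2+C(1+R_k)^p\varepsilon_k^p(k+1)^{1-p}+(2R_k+1)\eta_k.$$

Since $p\le2$, combining this with (4.3) and (4.4) yields, for large $k$,

$$\Phi_{k+1}+|e^k|+\mu(k+1)q_k^2\le\Phi_k+b_k(1+\Phi_k).$$

Hence $\Phi_k$ is bounded, $\sum|e^k|<\infty$, and $\sum(k+1)q_k^2<\infty$. This proves (ii)–(iv).

Moreover, (4.2) gives $\sum F_k<\infty$, and (4.1) gives

$$(k+1)F_{k+1}\le kF_k+F_k+\tfrac12(k+1)|e^k|^2.$$

The last two terms are summable. So $kF_k$ converges, and its limit must be $0$. For $r=1$, monotonicity of $\varepsilon_k$ was not used.

*The case $r>1$.* Decreasing $r$ weakens the criterion, so assume $r<2$. By (4.1) and Proposition 1.1(b), $\sum q_k^2<\infty$. Hence $\sum\Delta_k^2<\infty$. The run satisfies $(A_1)$ with $\varepsilon_k'=\varepsilon_0\min\{1,\Delta_k^{r-1}\}$. By Hölder's inequality,

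$$\sum\frac{(\varepsilon_k')^2}{k+1}\le\Big(\sum\Delta_k^2\Big)^{r-1}\Big(\sum(k+1)^{-1/(2-r)}\Big)^{2-r}<\infty.$$

So the case $r=1$ applies.

*Necessity.* Suppose (i) fails. By condensation, the numbers $a_j=2^{j(1-r)}\varepsilon_{2^j}$ satisfy $\sum a_j^p=\infty$. Choose $\xi$ by (1.3), with $|\xi|\le1$. On $\ell^2\times\ell^2$ let

$$cf(x,y)=\sum_{j\ge1}2^{-j}\xi_j|x_j|+\sum_{n\ge1}\mu_n|y_n|,$$

where the $\mu_n$ are chosen below.

In $x$, take exact steps from $\xi$, so that $x_j^k=\xi_j(1-k2^{-j})_+$. Then $|x^{k+1}-x^k|\ge2^{-j}\xi_j$ for $k<2^j$. The positive numbers $u_k=\varepsilon_k\min\{1,|x^{k+1}-x^k|^r\}$ therefore satisfy

$$\sum u_k\ge\tfrac12\sum a_j\xi_j^r=\infty.$$

Split the time indices into consecutive finite intervals $I_n$ with $\sum_{k\in I_n}u_k\ge n+1$. Put

$$\mu_n=\min\Big\{2^{-n},\ 1/|I_n|,\ \min_{k\in I_n}u_k\Big\}.$$

Start from $y^0=0$. For $k\in I_n$, increase $y_n$ by $u_k-\mu_n$, and take exact steps in all other coordinates. The residual is at most $u_k$, so $(A_r')$ holds.

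At the end of $I_n$ we have $y_n\ge n$. The run is therefore unbounded. After $\lfloor n/(2\mu_n)\rfloor$ further steps, we are at a time $k\ge n/(2\mu_n)$ with $y_n^k\ge n/2$. There

$$F(z^k)\ge\mu_ny_n^k-\mu_n^2/2\ge\mu_n(n-1)/2,$$

so $kF(z^k)\ge n(n-1)/4$. Thus (ii), (iii) and (iv) all fail. ∎

**Remark.** The method of multipliers is the PPA for the dual problem (Rockafellar 1976b). So Theorem 4.1 applies to the multipliers whenever a dual solution exists. The necessity part concerns $(A_r)$ and $(A_r')$, and not stopping rules with additional structure, such as that of Kort and Bertsekas (1976).

## 5. Sublinear Convergence

We now find the exact loss of speed when $r=1$ and the condition $\sum\varepsilon_k^2/k<\infty$ fails. For $0\le\sigma<1$, write $\kappa=\sqrt{1-\sigma^2}$ and $\theta=1-\kappa$. Expanding squares gives

$$E_\sigma(g,u):=|g-u|^2-\sigma^2|g|^2=\kappa^2|g-u/\kappa|^2-2\theta\langle g,u\rangle. \tag{5.1}$$

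If $E_\sigma(g,u)\le0$, then

$$\langle g,u\rangle\ge(1-\sigma)|g|^2,\qquad(1-\sigma)|g|\le|u|\le2|g|. \tag{5.2}$$

Given nonincreasing tolerances $\varepsilon_k<1$, put

$$\kappa_k=\sqrt{1-\varepsilon_k^2},\qquad\theta_k=1-\kappa_k,\qquad\Pi_N=\prod_{k=1}^{N-1}\Big(1+\frac{\theta_k}k\Big).$$

For a constant tolerance, $\Pi_N$ is of exact order $N^{1-\kappa}$.

**Lemma 5.1.** Let $R_k,D_k,Y_k,b_k\ge0$ for $k\ge1$, with $D_k$ nonincreasing. Suppose

$$R_{k+1}^2\le R_k^2-\frac{2D_k}{\kappa_k}+2R_kY_k+b_k,\qquad\kappa_k^2Y_k^2\le2\theta_k(D_k-D_{k+1}).$$

Then $\Psi_k=R_k^2+2kD_k/\kappa_k^2$ satisfies $\Psi_N\le\Pi_N(\Psi_1+\sum b_k)$.

*Proof.* By the second hypothesis and the arithmetic–geometric mean inequality,

$$2R_kY_k\le\frac{\theta_k}kR_k^2+\frac{2k}{\kappa_k^2}(D_k-D_{k+1}).$$

Since $\kappa_{k+1}\ge\kappa_k$ and $D_{k+1}\le D_k$,

$$\Psi_{k+1}\le\Big(1+\frac{\theta_k}k\Big)R_k^2+\Big(\frac{2k+2}{\kappa_k^2}-\frac2{\kappa_k}\Big)D_k+b_k=\Big(1+\frac{\theta_k}k\Big)\Psi_k+b_k.$$

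Iterating gives the result. ∎

The lower bounds come from one construction. Let $S_n$ be nonincreasing with limit zero, and put $w_n=S_n-S_{n+1}$. On the space with norm $|x|^2=\sum w_jx_j^2$, let

$$cf(x)=\sum w_j|x_j|.$$

Coordinates of zero weight are discarded, so this is a weighted $\ell^1$ norm on $\ell^2$ or on a Euclidean space. Let $\chi_n$ be the indicator of $\{j\ge n\}$, so that $|\chi_n|^2=S_n$.

Suppose $x^{n+1}\ge0$ is supported on $\{j>n\}$, and put

$$x^n=(1-\lambda_n)x^{n+1}+\chi_n/\kappa_n,\qquad\lambda_n=\theta_n/n. \tag{5.3}$$

Then $\chi_n\in c\,\partial f(x^{n+1})$. Write $D_n=cf(x^n)$ and $R_n=|x^n|$. We have $\langle\chi_n,x^{n+1}\rangle=D_{n+1}$ and $\langle\chi_n,x^n\rangle=D_n$. Therefore

$$D_n=(1-\lambda_n)D_{n+1}+S_n/\kappa_n,\qquad R_n^2=(1-\lambda_n)^2R_{n+1}^2+\frac{(1-\lambda_n)D_{n+1}+D_n}{\kappa_n}, \tag{5.4}$$

and, by (5.1),

$$E_{\varepsilon_n}(x^n-x^{n+1},\chi_n)=\kappa_n^2\lambda_n^2R_{n+1}^2-2\theta_n(D_n-D_{n+1}). \tag{5.5}$$

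If (5.5) is nonpositive, the step from $x^n$ to $x^{n+1}$ has residual at most $\varepsilon_n$ times its length. The scaling $x\mapsto\gamma x$, $f\mapsto\gamma^2f(\cdot/\gamma)$ preserves this property and the ratios of function values to squared distances. We use it to make all steps shorter than $1$, so that $(A_1')$ holds.

**Theorem 5.2.** Let $\varepsilon_k<1$ be nonincreasing, and let $N\ge1$.

(a) Let $\{z^k\}$ be a run under $(A_1')$, and let $\bar z$ be the minimizer nearest to $z^0$. Then

$$|z^N-\bar z|^2+Nc\,(f(z^N)-\min f)\le C\,\Pi_N\,d_0^2.$$

The constant $C$ depends only on $\varepsilon_0$, and is absolute if $\varepsilon_0\le1/2$.

(b) If $\varepsilon_0\le1/2$, there are a weighted $\ell^1$ norm $f$, in dimension at most $N$, and a run under $(A_1')$ with $d_0>0$, such that

$$Nc\,(f(z^N)-\min f)\ge C^{-1}\,\Pi_N\,d_0^2.$$

Here $C$ is absolute.

*Proof.* (a) Put $R_k=|z^k-\bar z|$, $D_k=c(f(z^k)-\min f)$ and $g=z^k-z^{k+1}$. The criterion provides $u\in c\,\partial f(z^{k+1})$ with $E_{\varepsilon_k}(g,u)\le0$. By the subgradient inequality,

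$$D_k-D_{k+1}\ge\langle u,g\rangle,\qquad\langle u,z^k-\bar z\rangle\ge D_{k+1}+\langle u,g\rangle.$$

For $k=0$, the second inequality and (5.2) give $2|g|d_0\ge D_1+(1-\varepsilon_0)|g|^2$. Hence $R_1^2+D_1\le Cd_0^2$.

For $k\ge1$, put $Y_k=|g-u/\kappa_k|$. By (5.1), $\kappa_k^2Y_k^2\le2\theta_k(D_k-D_{k+1})$. Also

$$R_{k+1}^2=R_k^2-2\langle g,z^k-\bar z\rangle+|g|^2\le R_k^2-2D_{k+1}/\kappa_k+2R_kY_k+|g|^2.$$

So Lemma 5.1 applies with $b_k=|g|^2+2(D_k-D_{k+1})/\kappa_k$. By (5.2), $b_k\le C(D_k-D_{k+1})$, so $\sum b_k\le CD_1$.

(b) Put $R_N=1$, $D_N=1/N$, $S_N=1/N^2$, and $S_n=0$ for $n>N$. For $n=N-1,\dots,1$ define

$$S_n=\frac1{N^2}+\frac{\kappa_n^3\theta_n}{2n^2}R_{n+1}^2+\frac{\kappa_n\theta_n}nD_{n+1},$$

and then define $D_n$ and $R_n$ by (5.4). This gives

$$D_n-D_{n+1}=\frac{\kappa_n^2\theta_n}{2n^2}R_{n+1}^2+\frac1{\kappa_nN^2}. \tag{5.6}$$

We check that $S_n$ is nonincreasing. The sequences $\kappa_n^3\theta_n$ and $\kappa_n\theta_n$ are nonincreasing, because $\kappa_n$ is nondecreasing and exceeds $3/4$. So is $D_{n+1}/n$, by (5.6). So is $R_{n+1}/n$, because $R_{n+1}\ge(1-\lambda_{n+1})R_{n+2}$. Finally $S_{N-1}\ge S_N$.

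The construction therefore applies, starting from $x^N=N\chi_N$. By (5.6), the expression (5.5) is nonpositive. Take $z^n=x^n$ for $1\le n\le N$, and $z^0=x^1+\chi_1$, so that the first step is exact. Continue exactly after time $N$.

It remains to bound $d_0$. Define $\Psi_n$ as in Lemma 5.1. By (5.4),

$$\Psi_n\le(1-\lambda_n)^2R_{n+1}^2+2(n+\kappa_n)D_n/\kappa_n^2.$$

Substituting (5.6) gives

$$\Psi_n\le\Big(1-\frac{\theta_n}n+\frac{\theta_n}{n^2}\Big)R_{n+1}^2+\Big(1-\frac{\theta_n}{n+1}\Big)\frac{2(n+1)D_{n+1}}{\kappa_n^2}+\frac{Cn}{N^2}.$$

Both factors in parentheses are at most $(1+n^{-2})/(1+\theta_n/n)$. Hence

$$\Psi_n\le\frac{1+n^{-2}}{1+\theta_n/n}\,\frac{\kappa_{n+1}^2}{\kappa_n^2}\,\Psi_{n+1}+\frac{Cn}{N^2}.$$

The product of the factors $(1+n^{-2})\kappa_{n+1}^2/\kappa_n^2$ is bounded, $\Psi_N\le C$, and $\Pi_N/\Pi_n\le N/n$. Therefore

$$\Psi_1\le\frac C{\Pi_N}+C\sum_{n<N}\frac n{N^2\Pi_n}\le\frac C{\Pi_N}.$$

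Since $S_1\le D_1$, we have $d_0^2\le2R_1^2+2S_1\le C/\Pi_N$. Together with $ND_N=1$, this proves (b). ∎

For instance, if $\varepsilon_k^2=2b/\log k$ for large $k$, with $b>0$, the worst-case error is of exact order $(\log N)^b/N$.

The next theorem covers the weaker criterion $(A_1)$ with a constant tolerance $\sigma<1/2$: take $h=1$ and let $F$ be the Moreau envelope. It also covers explicit gradient steps.

**Theorem 5.3.** Let $0<\sigma<1$ and $0<h<2(1-\sigma)$. Let $F$ be convex, with $h$-Lipschitz gradient and with minimum value $0$ attained at $\bar z$. Suppose

$$|z^{k+1}-z^k+\nabla F(z^k)|\le\sigma|z^{k+1}-z^k|\qquad\text{for all }k. \tag{5.7}$$

Then, for $k\ge1$ and with $C$ depending only on $\sigma$ and $h$,

$$F(z^k)\le C|z^0-\bar z|^2k^{-\kappa},\qquad|z^k-\bar z|^2\le C|z^0-\bar z|^2k^{1-\kappa}.$$

*Proof.* Write $F_k=F(z^k)$, $u^k=\nabla F(z^k)$, $g=z^k-z^{k+1}$ and $v=u^{k+1}-u^k$. By smoothness and (5.2),

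$$F_k-F_{k+1}\ge(1-\sigma-h/2)|g|^2.$$

Hence $\sum|u^k|^2\le C|z^0-\bar z|^2$.

A convex function with $h$-Lipschitz gradient satisfies (Nesterov 2004, Th. 2.1.5)

$$F_k-F_{k+1}\ge\langle u^{k+1},g\rangle+\frac{|v|^2}{2h},\qquad F_{k+1}-F_k\ge-\langle u^k,g\rangle+\frac{|v|^2}{2h}.$$

Put $\nu=\sigma-\theta=\kappa-(1-\sigma)$, so that $0<\nu<\kappa$. Adding these inequalities with the weights $\kappa/\nu$ and $\kappa/\nu-1$ gives

$$F_k-F_{k+1}\ge\langle u^k,g\rangle+\frac\kappa\nu\langle v,g\rangle+\frac{2\kappa-\nu}{2h\nu}|v|^2. \tag{5.8}$$

Define

$$D_k=F_k+\frac{|u^k|^2}{2\nu},\qquad x^k=z^k-\bar z-\frac\theta{\kappa\nu}u^k,\qquad y^k=g-\frac{u^k}\kappa+\frac\theta{\kappa\nu}v.$$

In (5.8), bound $\langle u^k,g\rangle$ below by $\kappa^2|g-u^k/\kappa|^2/(2\theta)$, using (5.1). Use also $2\langle v,u^k\rangle=|u^{k+1}|^2-|u^k|^2-|v|^2$. Completing the square gives

$$D_k-D_{k+1}\ge\frac{\kappa^2}{2\theta}|y^k|^2+\frac1{2\nu^2}\Big(\frac{\nu(2\kappa-\nu)}h-\sigma\Big)|v|^2.$$

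Now $\nu(2\kappa-\nu)=\kappa^2-(1-\sigma)^2=2\sigma(1-\sigma)$. So the last term is nonnegative.

We also have

$$x^k-x^{k+1}=u^k/\kappa+y^k,\qquad|x^k-x^{k+1}|\le C|u^k|,\qquad\langle u^k,x^k\rangle\ge D_k-C|u^k|^2.$$

Thus Lemma 5.1 applies with $\kappa_k\equiv\kappa$, $R_k=|x^k|$, $Y_k=|y^k|$ and $b_k=C|u^k|^2$. Since $\Psi_1+\sum b_k\le C|z^0-\bar z|^2$, both estimates follow. ∎

For a constant tolerance, one function attains these rates at every step.

**Theorem 5.4.** Let $0<\sigma<1$. There are a weighted $\ell^1$ norm $f$ on $\ell^2$ and a run under $(A_1')$ with $\varepsilon_k\equiv\sigma$ such that, for $k\ge1$,

$$f(z^k)\ge C^{-1}k^{-\kappa},\qquad|z^k|^2\ge C^{-1}k^{1-\kappa}.$$

For every $h>0$, the same bounds hold for some convex $F$ with $h$-Lipschitz gradient, with unique minimizer $0$ and $F(0)=0$, along a sequence satisfying (5.7).

*Proof.* Fix an integer $m\ge1$. For $n\ge2m+1$, define positive numbers $D_n$ and $S_n$ by $D_{2m+1}=1$ and

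$$D_n=\Big(1+\frac\kappa{n-m}\Big)D_{n+1},\qquad S_n=\kappa D_{n+1}\Big(\frac\kappa{n-m}+\frac\theta n\Big).$$

Then $D_n$ is of exact order $n^{-\kappa}$. The sequence $S_n$ decreases to zero, and $S_n\le2D_{n+1}/n$. The first relation in (5.4) holds.

Solve (5.3) backward from the value $0$ at a time $N$. The resulting vectors increase coordinatewise with $N$, and their values under $cf$ increase to $D_n$. We claim that they satisfy

$$|x^n|^2\le\frac{2n}{\kappa\theta}D_n. \tag{5.9}$$

By (5.4) they obey $|x^n|^2\le(1-\theta/n)^2|x^{n+1}|^2+(D_{n+1}+D_n)/\kappa$. So the backward induction step amounts to

$$\Big(1-\frac\theta n\Big)^2(n+1)+\theta+\frac{\theta\kappa}{2(n-m)}\le n+\kappa+\frac{m\kappa}{n-m}.$$

This holds because $(1-\theta/n)^2(n+1)\le n+1-2\theta$.

Letting $N\to\infty$, we obtain vectors $x^n$ satisfying (5.3), (5.9) and $cf(x^n)=D_n$. By (5.5) and (5.9),

$$E_\sigma(x^n-x^{n+1},\chi_n)\le2\kappa\theta D_{n+1}\Big(\frac{n+1}{n^2}-\frac1{n-m}\Big)\le-\frac{2\kappa\theta(m-1)}{n^2}D_{n+1}. \tag{5.10}$$

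So, after scaling and reindexing, $\{x^n\}$ is a run. Moreover $D_n=\langle\chi_n,x^n\rangle\le\sqrt{S_n}\,|x^n|$, which gives $|x^n|^2\ge nD_n/2$. This proves the first assertion.

For the second, let $F(z)=\min_x\{cf(x)+\frac h2|x-z|^2\}$. For $n\ge2m+2$ put $z^n=x^n+\chi_{n-1}/h$. Then

$$\nabla F(z^n)=\chi_{n-1},\qquad F(z^n)\ge D_n,\qquad|z^n|\ge|x^n|.$$

The vector $\chi_{n-1}-\chi_n$ is orthogonal to $\chi_n$, $x^n$ and $x^{n+1}$. Hence

$$E_\sigma(z^n-z^{n+1},\chi_{n-1})\le E_\sigma(x^n-x^{n+1},\chi_n)+(1/h-1)^2w_{n-1}.$$

From the definitions, $S_{n-1}/S_n\le1+2/(n-m-1)\le1+4/n$. Thus $w_{n-1}\le8D_{n+1}/n^2$. If $m$ is chosen so that $\kappa\theta(m-1)\ge4(1/h-1)^2$, then (5.10) gives (5.7). ∎

**Remark.** Consider the gradient method $z^{k+1}=z^k-\tau\tilde g^k$ for a convex function $\phi$ with $L$-Lipschitz gradient and a minimizer. Suppose the noise satisfies Polyak's condition $|\tilde g^k-\nabla\phi(z^k)|\le\sigma|\nabla\phi(z^k)|$. The identity

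$$E_\sigma(\tau\tilde g,\ \tau\kappa^2\nabla\phi)=\tau^2\kappa^2\big(|\tilde g-\nabla\phi|^2-\sigma^2|\nabla\phi|^2\big)$$

shows that this is (5.7), with $F=\tau\kappa^2(\phi-\min\phi)$ and $h=\tau\kappa^2L$. By Theorems 5.3 and 5.4, for every step $0<\tau<2/((1+\sigma)L)$, the worst-case order of $\phi(z^k)-\min\phi$ is exactly $k^{-\sqrt{1-\sigma^2}}$.

Vernimmen and Glineur (2025) treat these step sizes and bound the smallest gradient norm in terms of the initial objective gap. The weighted sum leading to (5.8) follows their way of combining the two inequalities. Vasin, Tyurin and Gasnikov (2026) handle convex problems by regularization. Vasin and Gasnikov (2026) rule out the rate $k^{-2}$ for general first-order methods with relative noise. Theorem 5.4 shows that, under any fixed relative noise, the plain gradient method loses even the rate $k^{-1}$.
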